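\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Channel Growth in Deep CNNs with Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the number of channels must grow from one grid to the next in two-dimensional convolutional neural networks (CNNs) with pooling, such as ResNet, U-Net, and MgNet. For the exact representation of a kernel with unbounded support, the optimal growth factor is always $1$, $2$, or $4$. It is less than $4$ precisely when the kernel satisfies a finite difference equation outside a finite set. For the solution operator of any constant-coefficient difference equation whose symbol has a real zero, the optimal number of channels on level $j$ at accuracy $\eps$ has order
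$2^{\kappa j}\min\{2^j,\,j+\log(1/\eps)\}^{1-\kappa}$,
where the rational number $\kappa\in[0,1]$ is determined by the complex zeros of the symbol. The growth factor $2^\kappa$ is $1$ for the Poisson equation, $\sqrt2$ for the heat equation, and $2$ for the wave and Helmholtz equations. Universal approximation requires the factor $4$. The lower bounds allow a bounded number of arbitrary continuous local layers on each grid, and the upper bounds use standard small convolutions.
\end{abstract}

\section{Introduction}
We study what a deep CNN can represent when its grid is coarsened repeatedly. ResNet~\cite{resnet} and U-Net~\cite{unet} double the number of channels at each coarsening. This keeps the work per layer constant, but it halves the dimension of the feature tensor. Our aim is to identify what survives this loss, and which problems need a slower or a faster growth.

Approximation by CNNs without coarsening is comparatively well understood~\cite{zhou,petersen,hlx,hwang,lls,stier}. In particular, He, Li, and Xu~\cite{hlx} decompose every large two-dimensional kernel into multi-channel $3\times3$ kernels. They deduce that CNNs of depth $\lfloor d/2\rfloor$ on $d\times d$ images inherit the approximation rate of one-hidden-layer networks. Their results exclude pooling, including the coarsening step of MgNet~\cite{mgnet}. They name pooling as a direction for further work, and they suggest that the success of practical CNNs may reflect a special class of targets.

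For networks with coarsening, there are constructions that extract linear features~\cite{lfz}, emulate multigrid methods~\cite{heiss,mgno}, and emulate hierarchical matrices~\cite{fan}. These give sufficient sizes. Closely related results in numerical analysis bound the rank of distant interactions for particular equations. The rank is polylogarithmic in $1/\eps$ for elliptic equations~\cite{fmm,bebendorf}. It grows with the frequency for the Helmholtz equation~\cite{rokhlin,engquist}, which is why wave-ray multigrid~\cite{waveray} adds directions on coarse grids. For a difference equation, it is at most proportional to the perimeter of the interacting regions, as in nested dissection~\cite{george}.

We obtain necessary and sufficient sizes. Let $c_j$ be the number of channels after $j$ coarsenings, and let the number of layers on each grid be bounded.

First, we classify all kernels (Theorem~\ref{thm:tri}). For a kernel of unbounded support, the optimal $c_j$ has order $1$, $2^j$, or $4^j$. If networks with $c_j=o(4^j)$ compute $u=K*x$ on images of every size, then
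\begin{equation}\label{eq:constraint}
A*u=B*x
\end{equation}
for some finitely supported kernels $A\ne0$ and $B$. Conversely, every convolution satisfying~\eqref{eq:constraint} is computed exactly with channel doubling. MgNet is designed from the hypothesis that features and data satisfy a relation of this form~\cite{mgnet}. For convolutions, that hypothesis is therefore forced by the channel numbers.

Second, we find the optimal $c_j$, up to constant factors, for solving a constant-coefficient difference equation to any accuracy (Theorems~\ref{thm:uniform} and~\ref{thm:law}). We assume neither ellipticity nor symmetry. The answer is the measure of the set of real frequencies that lie near complex zeros of the symbol, multiplied by $2^j$. To our knowledge, neither this formula nor the classification was known, even for linear networks.

We also show that the approximation rate in~\cite{hlx} holds with pooling at depth $\log_2d$ when the channels may quadruple, and that every slower growth loses universality in the uniform norm.

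Section~\ref{sec:decomp} introduces the networks and proves the decomposition theorem and the classification. Section~\ref{sec:classic} treats classic CNNs with scalar output. Section~\ref{sec:pde} treats difference equations, and Section~\ref{sec:concl} concludes.

\section{Decomposition theorem for large kernels in CNNs with pooling}\label{sec:decomp}
Write $[s]=\{0,\dots,s-1\}$, and call a translate of $[s]^2$ a square of side $s$. We use $|\cdot|$ for the maximum norm of points and frequencies, and $\|\cdot\|$ for the Euclidean norm of arrays and the induced operator norm. Let $d=2^J$. An image is an array $x\in\R^{[d]^2}$, extended by zero. A \emph{kernel} is any function $K:\Z^2\to\R$, and a \emph{stencil} is a kernel with finite support. We put
\[
(K*x)(p)=\sum_qK(p-q)x(q),\qquad T_Kx=(K*x)|_{[d]^2}.
\]
A map $\Phi$ approximates a matrix $T$ with error $\eps$ if $\|\Phi(x)-Tx\|\le\eps$ whenever $\|x\|\le1$.

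The nodes of \emph{level} $j$, for $0\le j\le J$, are the dyadic squares of side $2^j$ that tile $[d]^2$. Two dyadic squares are \emph{adjacent} if they contain pixels at distance at most one. Equal or nested squares are thus adjacent. We use a narrow class of networks for upper bounds and a wide class for lower bounds.

\begin{description}
\item[Linear V-cycle:] Starting from $f^0=x$, compute
\begin{equation}\label{eq:V}
\begin{cases}
f^j=\mathsf R^j*_2f^{j-1},& j=1,\dots,J,\\
u^j=\mathsf B^j*f^j+\mathsf P^{j+1}*^2u^{j+1},& j=J,\dots,0,
\end{cases}
\end{equation}
where the last term is absent for $j=J$, and output $u^0$. Here $\mathsf B^j*$ is a $3\times3$ convolution with zero padding, $\mathsf R^j*_2$ is a $2\times2$ convolution with stride two, and $\mathsf P^j*^2$ is a transposed convolution of the same kind. The tensors $f^j,u^j$ have $c_j$ channels.

\item[Multilevel CNN:] This is any finite sequence of tensors $f^0=x,f^1,\dots,f^L$. Each $f^\ell$ belongs to one level and assigns a vector $f^\ell(Q)$ of channels to each square $Q$ of that level. The vector $f^\ell(Q)$ is a continuous function of the vectors $f^{\ell'}(Q')$ for which $\ell'<\ell$, the square $Q'$ is adjacent to $Q$, and the two levels differ by at most one. The function may depend on $\ell$ and $Q$. The output $f^L$ is an image on level $0$ or a scalar on level $J$. The network has \emph{type} $(\nu,(c_j))$ if each level $j$ carries at most $\nu$ tensors, each with at most $c_j$ channels.
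\end{description}

A linear V-cycle is a multilevel CNN with $\nu=2$. The identity $y=\sigma(y)-\sigma(-y)$, where $\sigma={\rm ReLU}$, turns it into a ReLU network with twice as many channels. Multilevel CNNs allow any continuous activation, max or average pooling, skip connections, repeated cycles, and position-dependent weights. Periodic padding can be included by measuring adjacency modulo $d$. This does not affect the lower bounds, whose test sets all lie in a square of side at most $d/2$. Nonlocal layers, such as attention on a fine grid, are not included.

For a square $P\subset\Z^2$, let $\rho(P)=\min_{p\in P}|p|$. A square $P$ of side $s$ is \emph{far} if $\rho(P)>s$. We regard the patch $K|_P$ as an element of $\R^{[s]^2}$. The next theorem is the fast multipole, or nested basis, construction~\cite{fmm,borm,fan}, arranged to have shared weights and an error independent of $d$.

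\begin{theorem}\label{thm:decomp}
Let $\eps\ge0$. For $1\le j<J$, let $E_j\subset\R^{[2^j]^2}$ be a subspace such that
\begin{equation}\label{eq:patch}
\dist(K|_P,E_j)\le\eps\,\rho(P)^{-3}
\end{equation}
for every far square $P\subset(-d,d)^2$ of side $2^j$. Then a linear V-cycle with $c_0=1$, $c_1=4$, and $c_{j+1}\le4\dim E_j$ approximates $T_K$ with error $32\eps$.
\end{theorem}
\begin{proof}
Let $V_0=\R$. Denote by $V_{j-1}^4$ the space of arrays on $[2^j]^2$ whose four quarters lie in $V_{j-1}$, and let $V_j$ be the orthogonal projection of $E_j$ into $V_{j-1}^4$. Every array $k$ satisfies
\[
\dist(k,V_j)^2\le\dist(k,V_{j-1}^4)^2+\dist(k,E_j)^2 .
\]
All subsquares of a far square $P$ of side $s=2^j$ have $\rho>s$. Hence
\begin{equation}\label{eq:nested}
\dist(K|_P,V_j)^2\le\sum_{i=1}^j4^{j-i}\eps^2s^{-6}\le\eps^2s^{-4}/3 .
\end{equation}
Let $V_j'$ be the image of $V_j$ under the point reflection of $[s]^2$. These spaces are nested in the same way. Let $\Pi_j,\Pi_j'$ be the orthogonal projections onto $V_j,V_j'$.

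Call two squares of one level \emph{interacting} if they are not adjacent but their parents are. Every pair of nonadjacent pixels lies in exactly one interacting pair $(Q,Q')$. The columns of the block $T_{QQ'}=(K(p-q))_{p\in Q,q\in Q'}$ are far patches, and its rows are reflected far patches. By~\eqref{eq:nested}, replacing this block by $\Pi_jT_{QQ'}\Pi_j'$ changes it by at most $2\eps/(\sqrt3s)$ in the Frobenius norm. There is no change for $j=0$. Each square interacts with at most $27$ others. The total change in operator norm is therefore at most
\[
27\cdot\frac{2\eps}{\sqrt3}\sum_{j\ge1}2^{-j}\le32\eps .
\]

It remains to write the modified matrix as~\eqref{eq:V}. Let $f^{j+1}(Q)$ list the coordinates of the projections onto $V_j'$ of the restrictions of $x$ to the four children of $Q$. By nestedness, this is a fixed linear function of $f^j$ on those children, which defines $\mathsf R^{j+1}$. Let $u^{j+1}(Q)$ hold the coordinates of an element of $V_j^4$. The modified blocks of level $j$ connect children of adjacent squares and depend only on their relative positions. They thus form a $3\times3$ convolution $\mathsf B^{j+1}$. The map $\mathsf P^{j+1}$ passes to each child its component in $V_j$, expressed as an element of $V_{j-1}^4$ when $j\ge1$. Finally, $\mathsf B^0$ is the central $3\times3$ part of $K$.
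\end{proof}

The converse uses the Borsuk--Ulam theorem, as in the theory of nonlinear widths~\cite{dhm}.

\begin{lemma}\label{lem:cut}
Let $\Phi$ be a multilevel CNN of type $(\nu,(c_j))$, let $1\le j\le J$, and put $R=\nu2^{j+1}$. Let $U$ be a set of pixels in a square of side $bR$. Let $\varphi(x)$ collect all vectors of level $j$ at squares whose pixels all have distance less than $R$ from $U$. Then $\varphi$ is continuous and has at most
\[
n=4(b+2)^2\nu^3c_j
\]
components. Moreover, the following statements hold.
\begin{enumerate}
\item A scalar output, or the output at a pixel of distance at least $R$ from $U$, is a function of $\varphi(x)$ and of the input outside $U$.
\item If $\Phi$ approximates a matrix $T$ with error $\eps$ and $\dist(W,U)\ge R$, then the block $T_{WU}$ has at most $n$ singular values greater than $\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $((b+2)R/2^j)^2$ squares in the definition of $\varphi$, and each carries at most $\nu c_j$ numbers.

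Consider a path $Q_0,\dots,Q_m$ in the dependency graph that starts at an input pixel $Q_0$. Every pixel of $Q_m$ is within $\sum_{i\ge1}{\rm side}(Q_i)$ of $Q_0$. A path visits each tensor at most once. If it uses only levels up to $j$, this sum is at most $\nu\sum_{i\le j}2^i<R$. Consequently, every path from $U$ to one of the outputs in the first statement reaches level $j$, and its first vertex on that level belongs to $\varphi$. This proves the first statement.

If the second statement fails, there is an $(n+1)$-dimensional space of images supported in $U$ on whose unit sphere $\|T_{WU}x\|>\eps$. The Borsuk--Ulam theorem gives a point of this sphere with $\varphi(x)=\varphi(-x)$. Then $\Phi(x)$ and $\Phi(-x)$ agree on $W$. This implies $2\|T_{WU}x\|\le2\eps$, a contradiction.
\end{proof}

As a first consequence, linear V-cycles are close to optimal for every kernel.

\begin{corollary}
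Let $\nu=2^{m-1}$. Suppose that a multilevel CNN of type $(\nu,(c_j))$ approximates $T_K$ with error $\eps$ on images of side $4d$. Then, on images of side $d$, the error $32d^3\eps$ is attained by a linear V-cycle with at most $144\nu^3c_{j-m-1}$ channels on each level $j\ge m+2$ and at most $4^j$ on the other levels.
\end{corollary}
\begin{proof}
For $m<j<J$, apply Lemma~\ref{lem:cut} on level $j-m$, so that $R=2^j$. Take for $U$ a central square of side $R$, and for $W$ the pixels $p$ such that $p-U$ is a far square in $(-d,d)^2$. Every row of the block is within $\eps$ of one space of dimension at most $36\nu^3c_{j-m}$. The reflection of this space satisfies~\eqref{eq:patch} with $d^3\eps$ in place of $\eps$. For $j\le m$, take the whole space.
\end{proof}

We now classify the kernels. Under convolution, the stencils form the ring $\R[z^{\pm1},w^{\pm1}]$. For a kernel $K$ with unbounded support, consider the proper ideal
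\[
I_K=\{A\text{ a stencil}:\ A*K\text{ has finite support}\},
\]
and define
\[
\gamma(K)=\begin{cases}
1,&I_K\text{ has finite codimension},\\
2,&I_K\ne0\text{ has infinite codimension},\\
4,&I_K=0.
\end{cases}
\]

\begin{theorem}\label{thm:tri}
Let $K$ have unbounded support, and let $\gamma=\gamma(K)$.
\begin{enumerate}
\item For every $d$, the map $T_K$ equals a linear V-cycle with $c_j\le C\gamma^j$, where $C$ depends only on $K$.
\item Fix $\nu$ and $(c_j)_{j\ge0}$. If, for every $d$, multilevel CNNs of type $(\nu,(c_j))$ approximate $T_K$ with arbitrarily small error, then $c_j\ge\gamma^j/(36\nu^3)$ for all $j\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
An ideal has finite codimension if and only if it contains a nonzero polynomial in $z$ alone and a nonzero polynomial in $w$ alone.

For the first statement, we use Theorem~\ref{thm:decomp} with $\eps=0$ and $s=2^j$. If $\gamma=4$, take $E_j=\R^{[s]^2}$. In the other cases, make this choice for small $j$.

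If $\gamma=2$, choose $0\ne A\in I_K$ with support in $[-r,r]^2$. For large $j$, the kernel $A*K$ vanishes on all far squares. The far patches then lie in
\begin{equation}\label{eq:exact}
E_j=\{k\in\R^{[s]^2}:\ (A*k)(p)=0\text{ for }p\in[r,s-1-r]^2\},\qquad\dim E_j\le4rs .
\end{equation}
The dimension bound is trivial for $s\le2r$. For $s>2r$, the $(s-2r)^2$ conditions are independent because the ring has no zero divisors.

If $\gamma=1$, then for large $j$ the far patches satisfy a fixed recurrence along the rows and another along the columns. Such arrays are determined by a corner of fixed size, so they form a space of bounded dimension.

For the second statement, put $R=\nu2^{j+1}$ and $U=[R]^2$. Consider the map that sends $x\in\R^U$ to the values of $K*x$ at all points of distance at least $R$ from $U$. Its rank $m$ is attained on finitely many points. After a translation, Lemma~\ref{lem:cut} with large $d$ and small $\eps$ gives $m\le36\nu^3c_j$.

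The null space of this map lies in $I_K$. Thus $m=R^2$ if $\gamma=4$, and $m\ge1$ if $\gamma=1$. If $\gamma=2$, one of the families $1,z,\dots,z^{R-1}$ and $1,w,\dots,w^{R-1}$ is independent modulo $I_K$, so $m\ge R$. In every case $m\ge\gamma^j$.
\end{proof}

Passing from a rank deficiency to an annihilating polynomial is the idea behind Kronecker's theorem on Hankel matrices; see~\cite{power,kari} for its use in several variables. Here it describes exactly which convolutions are available with channel doubling.

\begin{corollary}\label{cor:double}
For any kernel $K$, the following are equivalent.
\begin{enumerate}
\item Multilevel CNNs of one type with $\liminf_jc_j/4^j=0$ represent $T_K$ for all $d$.
\item Linear V-cycles with $c_j\le C2^j$ represent $T_K$ for all $d$.
\item There are stencils $A\ne0$ and $B$ such that $u=K*x$ satisfies $A*u=B*x$ for every finitely supported $x$.
\end{enumerate}
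\end{corollary}
\begin{proof}
The third statement says that $I_K\ne0$, so Theorem~\ref{thm:tri} applies if $K$ has unbounded support. Otherwise all three statements hold, since we can take $E_j=0$ for large $j$.
\end{proof}

\begin{remark}
The lower bound also restricts nonlinear targets. Suppose that $F$ has derivative $T_K$ at $x_0$ and is, near $x_0$, a uniform limit of networks $\Phi$ of one type. The maps $x\mapsto(\Phi(x_0+hx)-F(x_0))/h$ have the same type and approximate $T_K$ arbitrarily well.
\end{remark}

\section{Universal approximation for classic CNNs with pooling}\label{sec:classic}
In this section, the output is a scalar. Consider the network
\begin{equation}\label{eq:cnn}
f^j=\sigma(K^j*_2f^{j-1}+b^j\mathbf 1),\quad j=1,\dots,J,\qquad\widetilde f(x)=a\cdot f^J,
\end{equation}
where $f^0=x$, the kernels have size $2\times2$, and each channel has one bias. The following elementary construction is related to the use of strided convolutions in~\cite{lfz}.

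\begin{theorem}\label{thm:shallow}
Let $\Omega\subset\R^{d\times d}$ be bounded. Every function $\sum_{i=1}^N\alpha_i\sigma(w_i\cdot x+\beta_i)$ agrees on $\Omega$ with a network~\eqref{eq:cnn} that has $O(Nd^2)$ parameters, $c_J=N$, and $c_j\le\min\{4^j,N4^{J-j}\}$ for $j<J$.
\end{theorem}
\begin{proof}
Let $V_0=\R$. For $j\ge1$, let $V_j$ be the span of the restrictions of all $w_i$ to all squares of level $j$. Then $V_j\subset V_{j-1}^4$ and $\dim V_j\le\min\{4^j,N4^{J-j}\}$. For $1\le j<J$, let $f^j(Q)$ hold the inner products of $x|_Q$ with a basis of $V_j$, plus constants that make them positive on $\Omega$. By nestedness, this is a layer of~\eqref{eq:cnn}; its bias also removes the previous constants. In the same way, the last layer produces $\sigma(w_i\cdot x+\beta_i)$. It has $O(Nd^2)$ parameters. The other layers have $O(\sum_j\min\{16^j,N^216^{J-j}\})=O(Nd^2)$ in total.
\end{proof}

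Let $\mathscr K_1(\mathbb D)$ be the variation space of the normalized ReLU dictionary on $\Omega\subset\R^D$. Networks with one hidden layer of $N$ neurons approximate $f$ in $L^2(\Omega)$ with error at most $C(\Omega)N^{-1/2-3/(2D)}\|f\|_{\mathscr K_1(\mathbb D)}$~\cite{siegel}. Theorem~\ref{thm:shallow} transfers this bound, with $D=d^2$, to CNNs of depth $\log_2d$. For large $N$ the channels quadruple, and this cannot be avoided in the uniform norm.

Call a multilevel CNN an \emph{encoder} if its output is a scalar and the levels of its tensors never decrease. ResNet, pre-act ResNet, and MgNet for classification have this form.

\begin{theorem}\label{thm:nonuniversal}
Let $j\ge1$ and $2^j\le d/(16\nu)$. There is a function $f=\sum_i\alpha_i\sigma(w_i\cdot x)$, with $\|w_i\|=\sqrt2$ and $\sum_i|\alpha_i|=2$, such that
\[
\sup_{x\in[-1,1]^{d\times d}}|f(x)-\Phi(x)|\ge\frac12
\]
for every encoder $\Phi$ of type $(\nu,(c_i))$ with $c_j\le4^j/(18\nu)$.
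\end{theorem}
\begin{proof}
Put $R=\nu2^{j+1}$, $U=[R]^2$, and $h=(3R,0)$, and define
\[
f(x)=R^{-2}\sum_{p\in U}|x(p)+x(p+h)| .
\]
This has the stated form because $|y|=\sigma(y)+\sigma(-y)$. Consider images supported in $U\cup(U+h)$, written as pairs $(y,y')$. The map $\varphi$ of Lemma~\ref{lem:cut} has at most $n=36\nu^3c_j\le R^2/2$ components. In an encoder, paths into level $j$ use only levels up to $j$. Since $\dist(U,U+h)>2R$, the map $\varphi$ depends only on $y$.

Choose an $(n+1)$-dimensional subspace of $\R^U$ whose nonzero vectors have at most $n$ zero entries. The values of polynomials of degree at most $n$ at distinct points form such a space. Multiply its unit sphere by a large constant and clip the entries to $[-1,1]$. By compactness, this gives an odd continuous map whose values all have at least $R^2/2$ entries of modulus one. By the Borsuk--Ulam theorem, one of these values satisfies $\varphi(y)=\varphi(-y)$. Hence $\Phi(y,y)=\Phi(-y,y)$, whereas $f(y,y)\ge1$ and $f(-y,y)=0$.
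\end{proof}

\section{Approximation properties of V-cycle networks for difference equations}\label{sec:pde}
Let $A$ be a stencil supported in $[-r,r]^2$, with $r\ge1$ and $\sum_q|A(q)|=1$. Let $K$ be a fundamental solution, meaning that $A*K$ is the unit impulse at the origin. Then $u=K*x$ solves $A*u=x$. If $A'*K=B$ for stencils $A'$ and $B$, then $A'=A*B$. Thus $I_K$ is generated by $A$, and $\gamma(K)=2$ unless $A$ is a monomial. Exact representation therefore does not distinguish between equations. Approximation does.

Let $\T=\R/2\pi\Z$, and define the symbol $\widehat A(\zeta)=\sum_qA(q)e^{-iq\cdot\zeta}$ for $\zeta\in\mathbb C^2$. For $\delta\ge0$, put
\[
S_1(\delta)=\{\xi\in\T:\ \widehat A(\xi,\eta)=0\text{ for some }\eta\in\mathbb C\text{ with }|\im\eta|\le\delta\},
\]
and define $S_2(\delta)$ by exchanging the variables. The number of channels is governed by the total length of these closed sets,
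\begin{equation}
\mu(\delta)=|S_1(\delta)|+|S_2(\delta)| .
\end{equation}
Until Theorem~\ref{thm:law}, the positive constants $c,C$ depend only on $r$ and may change from line to line.

We begin with the lower bound, which counts slowly growing plane waves.

\begin{lemma}\label{lem:lower}
Suppose that a multilevel CNN of type $(\nu,(c_j))$ approximates $T_K$ with error $\eps\in(0,1]$. If $j\ge1$ and $R=\nu2^{j+1}$ satisfies $121r^2<R\le d/18$, then
\[
c_j\ge10^{-4}\nu^{-3}R\,\mu\!\left(\frac{\log(R/\eps)}{12R}\right).
\]
\end{lemma}
\begin{proof}
Let $\delta=\log(R/\eps)/(12R)$. By symmetry, assume $|S_1(\delta)|\ge\mu(\delta)/2$. By averaging, some coset of $(2\pi/R)\Z$ in $\T$ contains $m\ge R\mu(\delta)/(4\pi)$ points $\xi_1,\dots,\xi_m$ of $S_1(\delta)$. Choose corresponding roots $\eta_l$. The waves
\[
v_l(p)=e^{i(\xi_lp_1+\eta_lp_2)}
\]
solve $A*v_l=0$. Summation over $p_1$ shows that they are orthogonal on every square whose side is a multiple of $R$.

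Let $\Lambda_k$ be concentric squares of side $(2k+1)R$ in the middle of the image. We have
\[
\|v\|_{\Lambda_5}\le11e^{6\delta R}\|v\|_{\Lambda_0}
\]
for each $v=v_l$, and hence, by orthogonality, for every $v$ in their span. Put $\chi(p)=\max\{0,1-\dist(p,\Lambda_2)/R\}$ and $x=A*(\chi v)$. Then
\[
x(p)=\sum_qA(q)\big(\chi(p-q)-\chi(p)\big)v(p-q).
\]
Thus $x$ is supported in $U=\Lambda_4\setminus\Lambda_1$, and $\|x\|\le(r/R)\|v\|_{\Lambda_5}$. Also $K*x=\chi v$, so the map $v\mapsto x$ is injective. For $v\ne0$,
\[
\|K*x\|_{\Lambda_0}\ge\frac{Re^{-6\delta R}}{11r}\|x\|=\frac{\sqrt{R\eps}}{11r}\|x\|>\eps\|x\| .
\]
A real matrix has the same singular values over $\R$ and $\mathbb C$. The block of $T_K$ from $U$ to $\Lambda_0$ therefore has at least $m$ singular values greater than $\eps$. Lemma~\ref{lem:cut} with $b=9$ gives $m\le484\nu^3c_j$.
\end{proof}

The test functions $\chi v$ vanish near the boundary of the image. The same bound therefore holds for the inverse of $A$ under any boundary conditions that make it invertible.

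For the upper bound, we need the set
\[
Z(\delta)=\{\omega\in\T^2:\ \widehat A(\zeta)=0\text{ for some }\zeta\in\mathbb C^2\text{ with }|\zeta-\omega|\le\delta\}.
\]
The distance to the complex zeros also underlies H\"ormander's theory of hypoellipticity~\cite[Section 11.1]{hormander}. The next lemma relates it to $\mu$.

\begin{lemma}\label{lem:cover}
There is $H=H(r)\ge1$ such that, for $0<\delta\le1/H$, the set $Z(\delta)$ is covered by $N\le C\mu(H\delta)/\delta$ balls of radius $\delta$.
\end{lemma}
\begin{proof}
Write $\widehat A(\zeta)=(zw)^{-r}a(z,w)$, where $(z,w)=(e^{i\zeta_1},e^{i\zeta_2})$ and $a$ is a polynomial of degree at most $2r$ in each variable. Fix $\omega\in Z(\delta)$. Let $F(X,Y)$ be the multiple of $a(e^{i\omega_1}+\delta X,e^{i\omega_2}+\delta Y)$ whose largest coefficient has modulus one. It has a zero with $|X|,|Y|\le2$.

For real $\xi$ with $|\xi-\omega_1|\le\delta$, put $X_\xi=(e^{i\xi}-e^{i\omega_1})/\delta$, so that $|X_\xi|\le1$. Call $\xi$ \emph{good for} $\omega$ if $F(X_\xi,\cdot)$ has a zero with $|Y|\le H/2$. Every good $\xi$ lies in $S_1(H\delta)$.

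Suppose that the good $\xi$ have measure less than $\delta$. We can then choose $2r+1$ values that are not good and have mutual distances at least $\delta/(4r)$. For each of them,
\[
F(X_\xi,Y)=F(X_\xi,0)\prod_k(1-Y/Y_k),\qquad|Y_k|>H/2,
\]
so the coefficients of all positive powers of $Y$ are $O(1/H)$. Lagrange interpolation in $X$ shows that every coefficient of $F$ involving $Y$ is $O(1/H)$. If the analogous set of good $\eta$ also has measure less than $\delta$, then every nonconstant coefficient is $O(1/H)$. For large $H$, the constant coefficient then has modulus one, and $F$ has no zero with $|X|,|Y|\le2$. Fix such an $H$. One of the two good sets must then have measure at least $\delta$.

Take a maximal $\delta$-separated subset $\omega^1,\dots,\omega^N$ of $Z(\delta)$. By symmetry, assume that at least $N/2$ of these points have good $\xi$ of measure at least $\delta$. For all but finitely many $\xi$, the polynomial $a(e^{i\xi},\cdot)$ has at most $2r$ roots. If such a $\xi$ is good for $\omega^l$, then $|\omega_1^l-\xi|\le\delta$ and $e^{i\omega_2^l}$ is within $H\delta/2$ of one of these roots. This holds for at most $C$ indices $l$. Hence $N\delta/2\le C|S_1(H\delta)|$.
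\end{proof}

The next lemma is the main step. A two-dimensional expansion of degree $O(n)$ around each $\omega^l$ uses $O(Nn^2)$ terms, which exceeds the lower bound by a factor of $n$. We remove this factor by using the expansion only on the boundary of a patch.

\begin{lemma}\label{lem:upper}
Let $n\ge1$ be an integer, and let $s=2^j\ge Cn$. There is a subspace $E\subset\R^{[s]^2}$ with $\dim E\le Cs\,\mu(Cn/s)$ such that every far square $P$ of side $s$ satisfies
\[
\dist(K|_P,E)\le s^Ce^{-n}M^2,\qquad M=\max_{|p|\le3\rho(P)}|K(p)| .
\]
\end{lemma}
\begin{proof}
Put $\delta=44n/s$. By the choice of $C$, we have $\delta\le1/H$ and $s\ge4r$. Let $\omega^1,\dots,\omega^N$ be the centers from Lemma~\ref{lem:cover}.

\emph{Step 1: a lower bound for the symbol.} We claim that
\begin{equation}\label{eq:symbol}
|\widehat A(\zeta)|\ge c\delta^{4r}\qquad\text{if }\omega\notin Z(\delta)\text{ and }|\zeta-\omega|\le\delta/2 .
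\end{equation}
The polynomial $a$ has no zeros within $c\delta$ of $y_0=(e^{i\zeta_1},e^{i\zeta_2})$. By Parseval's identity and the normalization of $A$, some point $y_1$ of the unit torus has $|a(y_1)|\ge1/(2r+1)$. The polynomial $g(\tau)=a(y_0+\tau(y_1-y_0))$ has degree at most $4r$, and its roots have modulus at least $c\delta$. Factoring it gives $|g(1)|\le(C/\delta)^{4r}|g(0)|$, which proves~\eqref{eq:symbol}.

\emph{Step 2: localization in frequency.} We use the standard cutoff obtained by repeated averaging~\cite[Section 1.3]{hormander}. Let $\psi$ be the indicator of the $\delta/2$-neighborhood of $Z(\delta)$, convolved with $n$ copies of the uniform probability density on $[-\delta/(2n),\delta/(2n)]^2$. Then $0\le\psi\le1$, $\psi=1$ on $Z(\delta)$, and $\psi$ is supported within $\delta$ of $Z(\delta)$. Its weak derivatives satisfy $|\partial_i^k\psi|\le(2n/\delta)^k$ for $k\le n$.

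Define a kernel $G$ by $\widehat G=(1-\psi)/\widehat A$, with $\widehat G=0$ on $Z(\delta)$. This set contains a neighborhood of the real zeros of $\widehat A$. By~\eqref{eq:symbol}, Cauchy's estimates, and the Leibniz rule,
\[
|\partial_i^n\widehat G|\le C\delta^{-4r}(4n/\delta)^n\quad\text{almost everywhere},\qquad i=1,2 .
\]
Integration by parts and the inequality $16/44<1/e$ give
\begin{equation}\label{eq:G}
|G(p)|\le C\delta^{-4r}\left(\frac{4n}{\delta|p|}\right)^n\le Cs^{4r}e^{-n}\qquad\text{for }|p|\ge s/4 .
\end{equation}

Let $u$ equal $K$ at the points within $s/2$ of $P$ and zero elsewhere. Then $|\widehat u|\le4s^2M$. The array $A*u$ has $O(s^2)$ nonzero entries, each bounded by $M$, and it vanishes within $s/4$ of $P$. From $\widehat u=\psi\widehat u+\widehat G\widehat A\widehat u$ and~\eqref{eq:G}, we obtain
\[
K(p)=\frac1{(2\pi)^2}\int_{\T^2}\psi(\omega)\widehat u(\omega)e^{i\omega\cdot p}\,d\omega+O(s^Ce^{-n}M),\qquad p\in P .
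\]
Write $P=p^0+[s]^2$. Split the support of $\psi$ into $N$ pieces, the $l$-th lying within $2\delta$ of $\omega^l$. On that piece, $|(\omega-\omega^l)\cdot q|\le4\delta s=176n$ for $q\in[s]^2$. The Taylor polynomial of $e^{i(\omega-\omega^l)\cdot q}$ of degree less than $m=\lceil Cn\rceil$ thus has error at most $e^{-n}$. It follows that
\begin{equation}\label{eq:expansion}
K(p^0+q)=\operatorname{Re}\sum_{l=1}^Ne^{i\omega^l\cdot q}\pi_l(q)+O(s^Ce^{-n}M),\qquad q\in[s]^2,
\end{equation}
with polynomials $\pi_l$ of degree less than $m$.

\emph{Step 3: reduction to the boundary.} Let $\partial P$ consist of the $2r$ outermost rows or columns on each side of $P$. On a single row or column, the sums in~\eqref{eq:expansion} span a real space of dimension at most $2Nm$. Their restrictions to $\partial P$ therefore span a space $E^\partial$, independent of $P$, with
\[
\dim E^\partial\le16rNm\le Cn\,\mu(H\delta)/\delta\le Cs\,\mu(Cn/s).
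\]
Moreover, $\dist(K|_{\partial P},E^\partial)\le s^Ce^{-n}M$.

Since $K$ is a fundamental solution,
\[
K1_P=K*\big(A*(K1_P)\big).
\]
The array $A*(K1_P)$ vanishes at every $p$ with $p+[-r,r]^2\subset P$. Its other entries involve only $K|_{\partial P}$. Hence $K|_P=\Gamma(K|_{\partial P})$ for a linear map $\Gamma$ that is independent of $P$. The outer convolution uses only values $K(p)$ with $|p|\le s+r$, so $\|\Gamma\|\le s^CM$. We take $E=\Gamma(E^\partial)$.
\end{proof}

Combining the lemmas gives matching bounds that are uniform in the coefficients.

\begin{theorem}\label{thm:uniform}
Let $d\ge2$, $0<\eps\le1/d$, and $t=\log(1/\eps)$. Assume that $|K|\le1/\eps$ on $[-3d,3d]^2$. The following statements hold with constants that depend only on $r$.
\begin{enumerate}
\item Some linear V-cycle approximates $T_K$ with error $\eps$, has $c_j\le C2^j$ on every level, and satisfies
\[
c_j\le C2^j\mu(Ct2^{-j})\qquad\text{for }2^j\ge Ct .
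\]
\item Every multilevel CNN of type $(\nu,(c_j))$ with error $\eps$ satisfies
\[
c_j\ge c\nu^{-2}2^j\mu(c\nu^{-1}t2^{-j})\qquad\text{for }C\le2^j\le d/(36\nu).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $n=\lceil C't\rceil$, with $C'$ so large that the error in Lemma~\ref{lem:upper} is at most $\eps d^{-3}/32$ for all far squares in $(-d,d)^2$. Use that lemma on the levels where it applies, and the exact spaces~\eqref{eq:exact} on the others. Since $\mu\le4\pi$, Theorem~\ref{thm:decomp} gives the first statement. The second follows from Lemma~\ref{lem:lower} and the monotonicity of $\mu$.
\end{proof}

For a fixed equation, we can evaluate $\mu$ and remove the restriction $\eps\le1/d$. The channel numbers then become independent of the image size. Every nonzero stencil has a fundamental solution of at most polynomial growth~\cite{deboor}. If $\widehat A$ has no real zero, this solution decays exponentially and can simply be truncated. The remaining case is our main theorem.

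\begin{theorem}\label{thm:law}
Suppose that $\widehat A$ has a real zero and that the fundamental solution $K$ grows at most polynomially. There is a rational $\kappa\in[0,1]$ such that $\mu(\delta)\asymp\delta^{1-\kappa}$ for $0<\delta\le1$. For $0<\eps\le1/2$, put
\[
n_j(\eps)=2^{\kappa j}\min\{2^j,\ j+\log(1/\eps)\}^{1-\kappa}.
\]
The following statements hold with constants that depend only on $A$ and $K$.
\begin{enumerate}
\item For every $d$, a linear V-cycle with $c_j\le Cn_j(\eps)$ on all levels approximates $T_K$ with error $\eps$.
\item Every multilevel CNN of type $(\nu,(c_j))$ with error $\eps$ has $c_j\ge c\nu^{-3}n_j(\eps)$ on every level with $C\le2^j\le d/(36\nu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The exponent.} Regard $S_1(\delta)$ and $S_2(\delta)$ as subsets of the unit circle. By the Tarski--Seidenberg theorem, they form semialgebraic families with parameter $e^\delta$. The length of a subset of the circle is comparable to the sum of the lengths of its projections onto the two axes. By cell decomposition, these projected lengths are semialgebraic functions of $e^\delta$. A bounded positive semialgebraic function of $\lambda>1$ is comparable to $(\lambda-1)^\alpha$ as $\lambda\to1$, for some rational $\alpha\ge0$; see~\cite{bcr} for these facts. Since $Z(\delta)$ is never empty, Lemma~\ref{lem:cover} gives $\mu(\delta)\ge c\delta$ for $\delta\le1$. Hence $\mu(\delta)\asymp\delta^\alpha$ with $\alpha\le1$, and we set $\kappa=1-\alpha$.

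\emph{The lower bound.} We have $\mu(\delta)\ge c\min\{1,\delta\}^{1-\kappa}$ for all $\delta>0$. Lemma~\ref{lem:lower} therefore gives
\[
c_j\ge c\nu^{-3}R^\kappa\min\{R,\log(R/\eps)\}^{1-\kappa}\ge c\nu^{-3}n_j(\eps).
\]

\emph{The upper bound.} If $\kappa=1$, the exact spaces~\eqref{eq:exact} suffice. Let $\kappa<1$. The semialgebraic sets $S_i(0)$ then have measure zero, so they are finite. The set $Z(0)\subset S_1(0)\times S_2(0)$ of real zeros is finite as well.

We first treat very distant patches. For $k=1,2$, let $b_k$ be the stencil with symbol
\[
\widehat b_k(\omega)=\prod_{\theta\in S_k(0)}(e^{i\omega_k}-e^{i\theta}).
\]
It is real because $S_k(0)=-S_k(0)$, and its symbol vanishes on $Z(0)$. The \L ojasiewicz inequality~\cite{bcr} gives $|\widehat A(\omega)|\ge c\dist(\omega,Z(0))^C$ on $\T^2$. Thus $\widehat b_k^{\,m}/\widehat A$ extends to a $C^4$ function for large $m$. The Fourier series $\widehat K$ is a distribution of finite order with $\widehat A\widehat K=1$. The difference $\widehat b_k^{\,m}\widehat K-\widehat b_k^{\,m}/\widehat A$ is therefore supported on $Z(0)$, and a further power of $\widehat b_k$ annihilates it. After increasing $m$, we obtain
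\begin{equation}\label{eq:decay}
|(b_k^{*m}*K)(p)|\le C(1+|p|)^{-4},\qquad k=1,2 .
\end{equation}

Let $s=2^j\ge2$. Let $\Theta_k$ be the linear map on $\R^{[s]}$ that keeps the first $m\,\#S_k(0)$ entries and continues them by the recurrence $b_k^{*m}*y=0$. All characteristic roots have modulus one, so solutions of this recurrence grow polynomially. Consequently,
\[
\|\Theta_k\|\le s^C,\qquad\|y-\Theta_ky\|\le s^C\max|b_k^{*m}*y|,
\]
where the maximum runs over the positions at which the stencil fits in $[s]$. The range $E_j^\infty$ of $\Theta_1\otimes\Theta_2$ has bounded dimension. By~\eqref{eq:decay} and the identity
\[
I-\Theta_1\otimes\Theta_2=(I-\Theta_1)\otimes I+\Theta_1\otimes(I-\Theta_2),
\]
every far square of side $s$ satisfies $\dist(K|_P,E_j^\infty)\le s^C\rho(P)^{-4}$. This is at most $\eps\rho(P)^{-3}/32$ when $\rho(P)\ge(s/\eps)^{C_1}$, for a suitable $C_1$.

For the remaining far squares, the number $M$ in Lemma~\ref{lem:upper} is at most $(s/\eps)^C$. Take $n=\lceil C_2\log(s/\eps)\rceil$, with $C_2$ so large that the error in that lemma is at most $\eps\rho(P)^{-3}/32$. If $s\ge Cn$, the lemma supplies a space $E$, and $E_j=E+E_j^\infty$ satisfies
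\[
\dim E_j\le C+Cs(n/s)^{1-\kappa}\le Cn_j(\eps).
\]
If $s<Cn$, use~\eqref{eq:exact}, whose dimension is at most $4rs\le Cn_j(\eps)$. Theorem~\ref{thm:decomp} completes the proof.
\end{proof}

To compute examples, let $D(\xi)=4\sin^2(\xi/2)$. The first, second, and last symbols in the table below have their only real zero at the origin. Near it, their roots satisfy $|\im\eta|\asymp|\xi|$, $\xi^2$, and $|\xi|^{m/n}$, respectively, and $|S_2(\delta)|\le C|S_1(\delta)|$. The other two symbols vanish on a real curve. The heat and wave equations are posed on a space-time grid.
\begin{center}
\begin{tabular}{llcc}
\hline
Equation & Symbol, up to a factor & $\kappa$ & Growth factor $2^\kappa$\\
\hline
Poisson & $D(\xi)+D(\eta)$ & $0$ & $1$\\
Heat & $D(\xi)+1-e^{-i\eta}$ & $1/2$ & $\sqrt2$\\
Wave & $D(\xi)-D(\eta)$ & $1$ & $2$\\
Helmholtz, $0<k\le1$ & $D(\xi)+D(\eta)-k^2$ & $1$ & $2$\\
Mixed order, $m\ge n\ge1$ & $D(\xi)^m+D(\eta)^n$ & $1-n/m$ & $2^{1-n/m}$\\
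\hline
\end{tabular}
\end{center}
In particular, every rational $\kappa\in[0,1]$ occurs. On each fixed level, $n_j(\eps)=2^j$ for small $\eps$, in agreement with Theorem~\ref{thm:tri}. For the Poisson equation, the optimal number is $\min\{2^j,j+\log(1/\eps)\}$. This is compatible with one-channel multigrid, which reaches a prescribed absolute error by repeating its cycle and so increases $\nu$.

Theorem~\ref{thm:uniform} also follows the dependence on parameters, on the levels where both of its bounds apply. For the Helmholtz symbol, $\mu(\delta)\asymp k+\delta$ uniformly for $k,\delta\le1$. The optimal number of channels is thus of order $k2^j+\log(1/\eps)$, the familiar length of a multipole expansion~\cite{rokhlin}. For anisotropic diffusion with symbol $\alpha^2D(\xi)+D(\eta)$ and $0<\alpha\le1$, we have $\mu(\delta)\asymp\min\{1,\delta/\alpha\}$. The optimal number is then of order $\min\{2^j,\alpha^{-1}\log(1/\eps)\}$.

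\section{Conclusion}\label{sec:concl}
We determined the channel growth required by CNNs with pooling and a bounded number of layers on each grid. Universal approximation needs quadrupling. The convolutions that can be represented with any slower growth are exactly those constrained by a finite difference equation, and doubling represents all of them. For solution operators of such equations, the complex zeros of the symbol give the optimal number of channels at each accuracy. In these results on convolutions, nonlinear layers and position-dependent weights save at most a constant factor over a linear V-cycle.

Our bounds concern worst-case errors and large images, so they do not limit accuracy on a particular distribution of natural images. We have not optimized the dependence on $\nu$. It remains open to find an equally precise formula for variable coefficients and for nonlinear equations.

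\end{document}
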